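# A SPEED LIMIT FOR MOVING PROXIMAL CENTERS IN SEQUENCE-FORM GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regularized solvers for zero-sum games pull the iterate toward a center that follows it at speed $\beta_t\in[0,1]$. On the Euclidean carrier, a slow constant speed is known to give linear convergence with a slope proportional to the speed. We bound what any schedule of speeds can achieve, including schedules chosen adaptively or in hindsight. Fix the step size $\eta$ and the proximal weight $\tau$ with $\eta\tau\le0.64$, and put $h=\eta\tau/(1+\eta\tau)$. On a skew mode of strength $\lambda$, the best slope is $\frac{h(8+h)}{54}(\lambda/\tau)^2$ to leading order as $\lambda/\tau\to0$. The constant speed $\eta\tau/(2+3\eta\tau)$ attains it, and every rule based on hard resets has a strictly smaller coefficient. The restriction is nearly necessary: for $\eta\tau>2/3$, an alternating schedule beats every constant speed. We then let $\eta$ and $\tau$ vary as well, keeping the inner contraction factor at most one. On explicit games of norm $L$ and condition number $\kappa\ge36$, every such method needs $\Omega(\kappa^2\log(L/(\kappa\delta)))$ iterations to reach a small saddle gap $\delta$. For parameters preset without knowledge of $\kappa$, the supremum of the local slope, in units of $\kappa^{-2}$ as $\kappa\to\infty$, is $8/27$ if $\tau$ never increases. Without that restriction it lies between $0.308$ and $0.313$.

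## 1 INTRODUCTION

Several last-iterate solvers for zero-sum games regularize toward a reference strategy. The reference may be a magnet (Sokota et al., 2023), a periodic snapshot (Abe et al., 2024; Meng et al., 2025), or a snapshot triggered by exploitability (Ren et al., 2025). Anonymous (2027), called the *source* below, describes Euclidean proxies of all three by one sequence of center speeds $\beta_t$.

The source proves linear convergence inside a window of small speeds. At an interior equilibrium it finds the slope $\beta(1-\rho_J^2)+O(\beta^2)$, where $\rho_J$ is the contraction factor of the resolvent. It extrapolates this law heuristically up to the speed $(1-\rho_{\rm in})/(1-\rho_J^2)$, where $\rho_{\rm in}$ is the inner contraction factor. As $\rho_J\to1$, the window shrinks to zero and the extrapolated speed exceeds one. Neither identifies the best schedule on an ill-conditioned game.

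Constant speeds alone cannot settle this question, because time variation accelerates closely related methods (Yoon & Ryu, 2021; Wu et al., 2026). We therefore optimize over all schedules. The leading decay coefficient of a slow mode is a sum with one term per iteration. After a telescoping correction, each term is a cubic in two numbers in $[0,1]$, one determined by past speeds and one by future speeds. Maximizing this cubic bounds every schedule.

Our contributions:

- We prove a lower bound for all schedules and horizons, which holds from every start on an explicit game. For $\eta\tau\le0.64$ its coefficient is exact as $\lambda/\tau\to0$, and one constant speed attains it at interior equilibria (Theorem 4.5).
- We compute the best coefficient of hard resets. It falls short by about 21% when $\eta\tau$ is small. We also show that alternation beats constant speeds when $\eta\tau>2/3$ (Propositions 5.1 and 5.2).
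- Under $\rho_{\rm in}\le1$, we show that varying all three parameters cannot remove the quadratic dependence on the condition number. For preset parameters we locate the best local constant (Theorems 6.1 and 6.2).

## 2 RELATED WORK

The closest lower bounds concern stationary linear methods, for which Golowich et al. (2020a;b) prove the last-iterate order $T^{-1/2}$. Their results also cover extragradient with varying steps below $1/L$, but not arbitrary motion of a center. Time-varying anchoring combined with extragradient (Yoon & Ryu, 2021) and long steps on unconstrained biaffine problems (Wu et al., 2026) beat that order. Restarted methods achieve linear dependence on a condition measure (Gilpin et al., 2012; Applegate et al., 2023).

The family studied here contains anchored gradient descent (Surina et al., 2026; Cai & Zheng, 2026), with arbitrary restarts. At $\eta=\infty$ it contains extragradient and the golden ratio algorithm (Malitsky, 2020), whose sharp range of averaging parameters was found by Soe et al. (2026). Savcı (2026) shows that a running average has a smaller peak lag than snapshots with the same mean lag. That comparison concerns lags rather than rates. To our knowledge, the rate has not previously been optimized over center schedules.

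We borrow several tools: residual polynomials (Nemirovsky, 1992), Kolmogorov's absolute probability sequences (see Touri & Nedić, 2014), and harmonic measure (Ransford, 1995). The use of a telescoping term to prove that a steady state is optimal is the dissipativity argument of optimal control (Angeli et al., 2012).

## 3 PRELIMINARIES

**The update.** Let $Z=X\times Y$ be a product of treeplexes, $F(x,y)=(-Ay,A^\top x)$ and $L=\|A\|_2$. The saddle gap is $\mathrm{NashConv}(x,y)=\max_{x'\in X}x'^\top Ay-\min_{y'\in Y}x^\top Ay'$. Starting from $\mu_0=z_0$, the iteration is

$$z_{t+1}=\Pi_Z\big[q_tz_t+h_t\mu_t-\alpha_tF(z_t)\big],\qquad \mu_{t+1}=(1-\beta_t)\mu_t+\beta_tz_{t+1},\tag{1}$$

where $\beta_t\in[0,1]$ and

$$h_t=\frac{\eta_t\tau_t}{1+\eta_t\tau_t},\qquad q_t=1-h_t,\qquad \alpha_t=\frac{h_t}{\tau_t}.$$

We allow $\eta_t=\infty$, meaning $h_t=1$. A *schedule* is a sequence $(\beta_t)$ with $(\eta,\tau)$ fixed, as in the source. A *full schedule* varies all three parameters. Either is *admissible* if $q_t^2+\alpha_t^2L^2\le1$ for all $t$. This says $\rho_{\rm in}\le1$, the source's step-size condition with equality permitted.

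**Modes and slopes.** Near a unique, relatively interior equilibrium, Equation (1) is linear. It splits over invariant planes of the tangential compression of $F$. In a complex coordinate on such a plane, the compression acts as $i\lambda$, with *strength* $\lambda\in(0,L]$. There $z_T=P_T(i\lambda)z_0$, where $P_0=C_0=1$ and

$$P_{t+1}(\zeta)=(q_t-\alpha_t\zeta)P_t(\zeta)+h_tC_t(\zeta),\qquad C_{t+1}=(1-\beta_t)C_t+\beta_tP_{t+1}.\tag{2}$$

The *slope* of the mode is $r(\lambda)=\liminf_T\big(-\frac1T\log|P_T(i\lambda)|\big)$. The condition number is $\kappa=L/\lambda_{\min}$. We write $\epsilon=\lambda/\tau$. At $\lambda=\lambda_{\min}$, the source's local factor satisfies $1-\rho_J^2=\epsilon^2/(1+\epsilon^2)$.

**Pennies games.** Chance publicly selects one of several matching-pennies subgames. The stakes are chosen so that $A$ has diagonal blocks $\frac{\lambda_j}2\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, and $L=\max_j\lambda_j$. In each subgame use the coordinate $z=(x_1-x_2)+i(y_1-y_2)$. The subgames evolve separately, $F$ acts as $i\lambda_j$, and $\Pi_Z$ projects onto the square $[-1,1]^2$. The unique equilibrium is $0$. Subgame $j$ contributes $\frac{\lambda_j}2(|\mathrm{Re}\,z|+|\mathrm{Im}\,z|)\ge\frac{\lambda_j}2|z|$ to the gap.

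## 4 THE SPEED LIMIT

This section reduces the decay of a slow mode to one Taylor coefficient and then maximizes that coefficient. Proofs are in Appendix A. The three lemmas apply to Equation (2) with any $h_t\in(0,1]$ and $\alpha_t\ge0$.

Fix a horizon $T\ge1$. Define forward lags and backward weights by

$$d_0=0,\quad d_{t+1}=(1-\beta_t)(q_td_t+\alpha_t);\qquad w_{T-1}=1,\quad w_t=\beta_t+(1-\beta_t)q_{t+1}w_{t+1}.$$

Thus $w_t\in[0,1]$. Put $v_t=\alpha_tw_t$ and $\ell_t=(1-q_tw_t)d_t$ for $t<T$, and $\ell_T=0$. Finally, let

$$c_T=\sum_{t<T}v_t,\qquad E_T=\sum_{t<T}\Big(v_t\ell_t-\frac{v_t^2}2\Big),\qquad B_T=\sum_{t<T}\frac{\alpha_t^2}{h_t}.$$

**Lemma 4.1 (The decay coefficient).** *Near zero, $\log P_T(\zeta)=-c_T\zeta+E_T\zeta^2+O(\zeta^3)$.*

On the imaginary axis the first term rotates the mode and the second changes its size. The next two lemmas control the remainder uniformly in the schedule.

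**Lemma 4.2 (Quadratic growth).** *If $\alpha_t|\zeta|\le1/6$ for all $t<T$, then $|e^{c_T\zeta}P_T(\zeta)|\le\exp(4B_T|\zeta|^2)$.*

**Lemma 4.3 (Uniform expansion).** *If $\alpha_t\le h_t/\tau_*$ for all $t<T$ and $0<\lambda\le\tau_*/12$, then*

$$\big|\log|P_T(i\lambda)|+E_T\lambda^2\big|\le384\,B_T\lambda^4/\tau_*^2.$$

**Proposition 4.4 (One cubic per step).** *For a full schedule put $p_t=1-\tau_td_t$. Then*

$$E_T=\sum_{t<T}\frac{\alpha_t^2}{2h_t}W_{h_t}(p_t,w_t),\qquad W_h(p,w)=(p+w)-\frac{1+q}2(p+w)^2+pw\big(q(p+w)-h\big),\tag{3}$$

*where $q=1-h$. If $\tau_t$ is nonincreasing, then $p_t\in[0,1]$. Moreover,*

$$\max_{[0,1]^2}W_h=\max\Big\{\frac{8+h}{27},\ \frac1{2(2-h)}\Big\}.$$

*When the first value is strictly larger, the only maximizer is $(1/3,1/3)$.*

For fixed $(\eta,\tau)$, the two arguments obey the same recursion in opposite directions of time:

$$p_{t+1}=\beta_t+(1-\beta_t)qp_t,\qquad w_t=\beta_t+(1-\beta_t)qw_{t+1}.\tag{4}$$

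A single constant speed can therefore hold both at $1/3$. Define

$$\beta^\dagger=\frac h{2+h}=\frac{\eta\tau}{2+3\eta\tau},\qquad \sigma^\dagger=\frac{h(8+h)}{54},\qquad \bar\sigma=\max\Big\{\sigma^\dagger,\frac h{4(2-h)}\Big\}.$$

**Theorem 4.5 (Speed limit and optimal schedule).** *Fix $(\eta,\tau)$ and let $0<\epsilon=\lambda/\tau\le1/12$.*

*(i) For every schedule and every $T$,*

$$|P_T(i\lambda)|\ge\exp\big(-(\bar\sigma+384h\epsilon^2)\,\epsilon^2T\big).$$

*In a pennies subgame of strength $\lambda$, the projected iteration satisfies, from every start,*

$$|z_T|\ge\tfrac12|z_0|\exp\big(-(\bar\sigma+384h\epsilon^2)\,\epsilon^2T\big).\tag{5}$$

*(ii) The constant speed $\beta^\dagger$ has $|r(\lambda)-\sigma^\dagger\epsilon^2|\le384h\epsilon^4$. Suppose also that $(\eta,\tau)$ is admissible, the equilibrium is unique and relatively interior, and $\lambda=\lambda_{\min}$ is below a threshold depending only on $(\eta,\tau,L)$. Then the whole local system has spectral radius at most $\exp(-(\sigma^\dagger-384h\epsilon^2)\epsilon^2)<1$.*

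*(iii) For all $(\eta,\tau)$, $\bar\sigma\le\frac32\sigma^\dagger$. If $\eta\tau\le0.64$, then $\bar\sigma=\sigma^\dagger$, and a schedule has $\tau^2E_T/T\to\sigma^\dagger$ only if $\frac1T\sum_{t<T}|\beta_t-\beta^\dagger|\to0$.*

Equation (5) holds for all sequences on the same game. It therefore covers triggered and randomized rules, and rules that know the game. The optimal speed does not depend on the game. In particular, the law $\beta(1-\rho_J^2)$ cannot extend to the source's heuristic crossover as $\rho_J\to1$: the factor multiplying $1-\rho_J^2$ is at most $\bar\sigma+o(1)$.

## 5 RESETS AND ALTERNATION

This section evaluates two classes of nonconstant schedules, with proofs in Appendix B. A schedule has *coefficient* $\sigma$ if $\tau^2E_T/T\to\sigma$. By Lemma 4.3, its slope is then $\sigma\epsilon^2+O(h\epsilon^4)$. Equations (3) and (4) give a constant speed $\beta$ the coefficient $\frac h2W_h(p,p)$, where $p=\beta/(h+q\beta)$.

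**Proposition 5.1 (The cost of hard resets).** *For schedules with values in $\{0,1\}$, Theorem 4.5(i) holds with $\bar\sigma$ replaced by*

$$\sigma_{\rm reset}=\max_{K\in\mathbb N,\,K\ge1}\frac{1-q^{2K}-2Khq^{K-1}}{2K}.$$

*The $K$-th term is the coefficient of re-centering with period $K$. If $\eta\tau\le0.64$, then $\sigma_{\rm reset}<\sigma^\dagger$. As $\eta\tau\to0$,*

$$\frac{\sigma_{\rm reset}}{\sigma^\dagger}\longrightarrow\frac{27}8\max_{u>0}\frac{1-e^{-2u}-2ue^{-u}}u\approx0.79.$$

The source's main experiments use $\eta\tau=0.1$. There $\beta^\dagger=1/23$, and the formulas give the following values.

| Schedule | $\beta^\dagger$ | $\beta=0.05$ | $\beta=0.1$ | $\beta=0.2$ | $K=20$ | $K=30$ | $K=50$ |
|---|---|---|---|---|---|---|---|
| $10^3\times$ coefficient | 13.62 | 13.52 | 10.00 | 3.70 | 9.58 | 10.88 | 9.15 |

The order of $\beta=0.05$, $K=20$ and $K=50$ agrees with the source's longest Leduc runs. This is only an observation, since Leduc has no unique interior equilibrium.

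**Proposition 5.2 (Alternation).** *No constant speed has a coefficient above $\sigma^\dagger$. The schedule $(\beta,0,\beta,0,\dots)$ with $\beta=2(1-q^2)/(3+3q-2q^2)$ has coefficient*

$$\sigma^\dagger+\frac{h^3\,(h-2q/3)}{18(1+q)^2},$$

*which exceeds $\sigma^\dagger$ exactly when $\eta\tau>2/3$. At $\eta=\infty$, re-centering with period two attains $\bar\sigma=\frac32\sigma^\dagger=\frac14$.*

The last schedule is extragradient. Thus in Theorem 4.5(iii), the number $0.64$ cannot be raised above $2/3$, and the factor $3/2$ cannot be lowered.

## 6 FULL SCHEDULES

We now let the step size and the proximal weight vary. The weight may become comparable to $\lambda$, so Lemma 4.3 no longer applies directly. We use many nearby modes, which a schedule cannot all suppress quickly. Proofs are in Appendix C.

**Theorem 6.1 (No acceleration).** *Let $\kappa\ge36$ and let $n\ge1$ be an integer. Take the pennies game with strengths $\lambda_j=(1+j/n)L/\kappa$ for $0\le j\le n$, and one further subgame of strength $L$. Start the first $n+1$ subgames at the coordinate $1.1^{-n}$, and the last anywhere. For every admissible full schedule,*

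$$\mathrm{NashConv}(z_T)\ge\frac L{4\kappa}\,12^{-n}\qquad\text{for all }T\le\frac{n\kappa^2}{420}.$$

Reaching a gap $\delta<L/(48\kappa)$ thus requires $\Omega(\kappa^2\log(L/(\kappa\delta)))$ iterations in the worst case. The game and the start are fixed before the schedule, so the bound again covers adaptive rules. No tuning of Equation (1) under the step-size condition gives the linear dependence on conditioning achieved by the restarted methods of Section 2.

For an admissible full schedule preset from $L$ alone, define its *local efficiency* by

$$\Lambda=\liminf_{\kappa\to\infty}\ \kappa^2\inf_{L/\kappa\le\lambda\le L}r(\lambda).$$

**Theorem 6.2 (The best local constant).** *(i) Over admissible preset full schedules with nonincreasing $\tau_t$, the supremum of $\Lambda$ is $8/27$. Constant parameters approach it.*

*(ii) Over all admissible preset full schedules,*

$$0.308<\frac{2\sqrt3-1}8\le\sup\Lambda\le\frac1{3\sqrt3-2}<0.313.$$

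By this measure, annealing the proximal weight gains nothing over constant parameters. Cycling it helps, but by less than 6%. The example in (ii) is a four-step cycle that ends with a reset.

## 7 CONCLUSION

For $\eta\tau\le0.64$, the fastest schedule on slow modes is, to leading order, the constant speed $\eta\tau/(2+3\eta\tau)$. Under the step-size condition, even adaptive choices of all three parameters cannot improve on the order $\kappa^2$. Two constants remain undetermined: the exact limit for finite $\eta\tau>0.64$, and the supremum in Theorem 6.2(ii). The attainment results are local to interior equilibria, and the remainder constant $384$ is not optimized. All statements concern the Euclidean update.

## A PROOFS FOR SECTION 4

**Proof of Lemma 4.1 (the decay coefficient).** Put $g_t=1-q_tw_t$ for $t<T$ and $g_T=0$. Then $1-w_t=(1-\beta_t)g_{t+1}$ for all $t<T$, and hence

$$\ell_{t+1}=(1-w_t)(q_td_t+\alpha_t).\tag{6}$$

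Let $D_t=P_t-C_t$ and $m_t=P_t-g_tD_t$. We have $m_0=1$, $m_T=P_T$ and $m_{t+1}=w_tP_{t+1}+(1-w_t)C_t$. Equation (2) gives

$$m_{t+1}=m_t-v_t\zeta P_t,\qquad D_{t+1}=(1-\beta_t)(q_tD_t-\alpha_t\zeta P_t),\qquad P_t=m_t+g_tD_t.\tag{7}$$

By induction $D_t=-d_t\zeta+O(\zeta^2)$, so $P_t/m_t=1-\ell_t\zeta+O(\zeta^2)$. Therefore

$$m_{t+1}/m_t=1-v_t\zeta+v_t\ell_t\zeta^2+O(\zeta^3).$$

Take logarithms and sum over $t$. ∎

**Proof of Lemma 4.2 (quadratic growth).** Divide $m_t$ and $D_t$ by $\prod_{s<t}(1-v_s\zeta)$, and call the results $\hat m_t$ and $\hat D_t$. At step $t$ put

$$b=\frac{\alpha_t|\zeta|}{1-\alpha_t|\zeta|}\le1.2\,\alpha_t|\zeta|.$$

Since $0\le v_t\le\alpha_t$ and $0\le g_t\le1$, Equation (7) yields, elementwise,

$$\begin{pmatrix}|\hat m_{t+1}|\\|\hat D_{t+1}|\end{pmatrix}\le\begin{pmatrix}1&b\\b&1-h_t+2b\end{pmatrix}\begin{pmatrix}|\hat m_t|\\|\hat D_t|\end{pmatrix}.$$

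The matrix is symmetric and nonnegative, so its norm is its largest eigenvalue. On a unit vector $(u_1,u_2)$ its quadratic form is

$$1+2bu_2(u_1+u_2)-h_tu_2^2\le1+\frac{b^2(u_1+u_2)^2}{h_t}\le1+\frac{3\alpha_t^2|\zeta|^2}{h_t}.$$

The initial vector is $(1,0)$, so $|\hat m_T|\le\exp(3B_T|\zeta|^2)$. For complex $u$,

$$|1-u|^2=1-2\,\mathrm{Re}\,u+|u|^2\le\exp(-2\,\mathrm{Re}\,u+|u|^2).$$

Apply this with $u=v_t\zeta$ and use $v_t^2\le\alpha_t^2/h_t$. It gives $|e^{c_T\zeta}\prod_t(1-v_t\zeta)|\le\exp(B_T|\zeta|^2/2)$. Multiplying the two bounds proves the lemma. ∎

**Proof of Lemma 4.3 (uniform expansion).** *No zeros.* Let $|\zeta|\le\tau_*/6$, so that $\alpha_t|\zeta|\le h_t/6$. Write a state of Equation (2) as $P\cdot(1,1+\varrho)$. One step gives

$$P^+=P\,(1+h_t\varrho-\alpha_t\zeta),\qquad \varrho^+=(1-\beta_t)\frac{q_t\varrho+\alpha_t\zeta}{1+h_t\varrho-\alpha_t\zeta}.$$

For both $R=1/3$ and $R=1/2$,

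$$\frac{q_tR+h_t/6}{1-h_t(R+1/6)}=R.$$

Hence the discs $|\varrho|\le1/3$ and $|\varrho|\le1/2$ are invariant, and $P$ stays nonzero on them. On the smaller disc, $|P^+/P|\ge1/2$.

We record a consequence for later use. Start at time $s$ from $(1,1+\varrho)$. The first coordinate at time $t\ge s$ is affine in $\varrho$ and has no zero with $|\varrho|\le1/2$. It therefore has the form

$$Q_{s,t}\,(1+b_{s,t}\varrho),\qquad Q_{s,t}\ne0,\quad|b_{s,t}|<2.\tag{8}$$

Here $Q_{s,t}$ is the polynomial $P_{t-s}$ of the schedule shifted by $s$.

*The remainder.* The function $\phi(\zeta)=\log P_T(\zeta)+c_T\zeta$ is analytic on the closed disc of radius $R_0=\tau_*/6$. It has real Taylor coefficients $\phi_j$, with $\phi_0=0$ and $\phi_2=E_T$. Lemma 4.2 gives $\mathrm{Re}\,\phi\le4B_TR_0^2$ on this disc.

Carathéodory's inequality states that $\phi(0)=0$ and $\mathrm{Re}\,\phi\le H$ on the disc imply $|\phi_j|\le2H/R_0^j$. Odd powers contribute nothing to $\mathrm{Re}\,\phi(i\lambda)=\log|P_T(i\lambda)|$. For $\lambda\le R_0/2$ the remainder is thus at most

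$$8B_TR_0^2\sum_{j\ge2}(\lambda/R_0)^{2j}\le\frac{32B_T\lambda^4}{3R_0^2}=\frac{384B_T\lambda^4}{\tau_*^2}.\qquad∎$$

**Proof of Proposition 4.4 (one cubic per step).** *The identity.* For a real number $k$ put

$$\Gamma_t(k)=2v_t\ell_t-v_t^2+k(\ell_{t+1}^2-\ell_t^2).$$

Since $\ell_0=\ell_T=0$, we have $2E_T=\sum_t\Gamma_t(k)$. Dropping the index $t$ and using Equation (6),

$$\Gamma(k)=2\alpha w(1-qw)d-\alpha^2w^2+k(1-w)^2(qd+\alpha)^2-k(1-qw)^2d^2.\tag{9}$$

In particular,

$$\Gamma(\tfrac12)=-\tfrac h2(1+q-2qw)d^2+(2hw+q-qw^2)\alpha d+\big(\tfrac12-w-\tfrac12w^2\big)\alpha^2.$$

Substituting $d=\alpha(1-p)/h$ gives

$$\frac h{\alpha^2}\Gamma(\tfrac12)=\Big(qw-\frac{1+q}2\Big)p^2+(1-2w+qw^2)p+w-\frac{1+q}2w^2=W_h(p,w).$$

*The range.* If $\tau_t$ is nonincreasing, then $0\le\tau_{t+1}d_{t+1}\le q_t\tau_td_t+h_t$. Induction gives $\tau_td_t\in[0,1]$.

*The maximum.* For fixed $S=p+w$, the function $W_h$ is affine in $pw\in[0,S^2/4]$. At the left endpoint its value is

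$$S-\frac{1+q}2S^2\le\frac1{2(1+q)},$$

with equality at $(p,w)=(1/(1+q),0)$. At the right endpoint its value is $W_h(u,u)$ with $u=S/2\in[0,1]$, and

$$W_h(u,u)=2u-(3+q)u^2+2qu^3,\qquad \frac d{du}W_h(u,u)=2(1-3u)(1-qu).\tag{10}$$

This has the unique maximum $(8+h)/27$ at $u=1/3$. Every value of $W_h$ on the square is a convex combination of the two endpoint values. The maximum and the uniqueness claim follow. ∎

**Proof of Theorem 4.5 (speed limit and optimal schedule).**

*(i) The linear bound.* Proposition 4.4 gives $E_T\le\bar\sigma T/\tau^2$, and $B_T=hT/\tau^2$. Apply Lemma 4.3 with $\tau_*=\tau$.

*The projection.* On the square, $|z_t|\le\sqrt2$. The projection is nonexpansive and fixes $\mu_t$, so

$$|z_{t+1}-\mu_{t+1}|\le|z_{t+1}-\mu_t|\le q|z_t-\mu_t|+\sqrt2h\epsilon.$$

Thus $|z_t-\mu_t|\le\sqrt2\epsilon$ for all $t$.

If none of $z_1,\dots,z_T$ lies on the boundary, the dynamics are linear and Equation (5) follows. Otherwise let $s\le T$ be the last boundary time. Then $|z_s|\ge1$ and $|\mu_s/z_s-1|\le\sqrt2\epsilon$, and the steps from $s$ to $T$ are linear. By Equation (8),

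$$|z_T|\ge(1-2\sqrt2\epsilon)|Q_{s,T}(i\lambda)|\ge\tfrac34|Q_{s,T}(i\lambda)|.$$

Apply the linear bound to the shifted schedule, and use $|z_0|/2<3/4$.

*(ii) The slope.* At speed $\beta^\dagger$, both recursions in Equation (4) contract geometrically to $1/3$. Hence $\tau^2E_T=\sigma^\dagger T+O(1)$, and Lemma 4.3 gives the estimate for $r(\lambda)$.

*Stability of all modes.* Put $a=1-\beta^\dagger=2/(2+h)$ and $\bar q=aq$. The characteristic equation of a mode is

$$(\xi-1)(\xi-\bar q)+i\alpha\lambda(\xi-a)=0.$$

As $\lambda\to0$, its roots $\xi_1,\xi_2$ tend to $1$ and $\bar q<1$. The coefficient of $\xi_1^T$ in $P_T$ is $(P_1-\xi_2)/(\xi_1-\xi_2)$, which tends to one. For small $\lambda>0$ the spectral radius is therefore $e^{-r(\lambda)}<1$.

Suppose a root has $|\xi|=1$ for some $\lambda>0$. Then $\xi\ne1$. With $u=\mathrm{Re}\,\xi$, the equation implies

$$0=\mathrm{Re}\big[(\xi-1)(\xi-\bar q)(\bar\xi-a)\big]=(1-u)\big[2a(1+u)-(1+a)(1+\bar q)\big].$$

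This determines $u$ and gives

$$|\xi-1|^2=\frac{h(8+h)}{2(2+h)},\qquad|\xi-\bar q|^2=\frac{(1+\bar q)(a-\bar q)}a,\qquad|\xi-a|^2=(1+a)(a-\bar q).$$

Consequently,

$$\alpha^2\lambda^2=\frac{|\xi-1|^2|\xi-\bar q|^2}{|\xi-a|^2}=\frac{h(8+h)(4-h)}{4(4+h)}>h(2-h).$$

Admissibility says $\alpha^2L^2\le h(2-h)$, so $\lambda>L$. By continuity, the spectral radius is below one throughout $(0,L]$.

Choose $\lambda_0>0$ so that on $(0,\lambda_0]$ the slope estimate holds, the radius equals $e^{-r(\lambda)}$, and $\sigma^\dagger\epsilon^2-384h\epsilon^4$ is increasing. On $[\lambda_0,L]$ the radius is bounded away from one. The claimed bound thus holds for all modes once $\lambda_{\min}$ is small enough.

*(iii) Optimality.* We have

$$\frac{\bar\sigma}{\sigma^\dagger}=\max\Big\{1,\frac{27}{2(2-h)(8+h)}\Big\}.$$

The denominator decreases in $h$ and equals $18$ at $h=1$. At $\eta\tau=0.64$, that is $h=16/41$, it equals $45408/1681>27$.

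So for $\eta\tau\le0.64$, the function $W_h$ has the unique maximizer $(1/3,1/3)$ on the compact square. If $\tau^2E_T/T\to\sigma^\dagger$, Equation (3) forces $\frac1T\sum_{t<T}|p_t-1/3|\to0$. Finally,

$$\beta_t=\frac{p_{t+1}-qp_t}{1-qp_t}$$

is a Lipschitz function of $(p_t,p_{t+1})$ on the square, with value $\beta^\dagger$ at $(1/3,1/3)$. ∎

## B PROOFS FOR SECTION 5

**Proof of Proposition 5.1 (hard resets).** With $u=\zeta/\tau$, a block of $K$ steps at a fixed center, started from that center, multiplies the iterate by

$$R_K=\frac{1+u(q-hu)^K}{1+u}=1-(1-q^K)u+(1-q^K-Khq^{K-1})u^2+O(u^3).$$

The coefficient of $u^2$ in $\log R_K$ is $\frac12(1-q^{2K}-2Khq^{K-1})$. Under hard resets, $P_T$ is a product of such factors whose lengths sum to $T$, including the last unfinished block. Thus $\tau^2E_T\le\sigma_{\rm reset}T$, and the proof of Theorem 4.5(i) applies unchanged. The same factorization gives the coefficient of period $K$.

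The maximum over $K$ exists because the terms are eventually positive and tend to zero. For $\eta\tau\le0.64$, Theorem 4.5(iii) shows that the maximizing periodic schedule cannot attain $\sigma^\dagger$.

As $h\to0$, the $K$-th term divided by $h$ is $(1-e^{-2Kh}-2Khe^{-Kh})/(2Kh)+o(1)$, uniformly for $Kh$ in compact subsets of $(0,\infty)$. That ratio is always at most $1/(2Kh)$. Since $1-q^{2K}\le2Kh$, it is also at most $1-q^{K-1}\le Kh$. The maxima therefore converge. As $\sigma^\dagger/h\to4/27$, the stated limit follows. ∎

**Proof of Proposition 5.2 (alternation).** The first claim follows from Equation (10).

For the alternating schedule, the two-step map $u\mapsto\beta+(1-\beta)q^2u$ has the fixed point $\bar p=2/(3(1+q))$. By Equation (4), $(p_t,w_t)$ alternates between $(q\bar p,\bar p)$ and $(\bar p,q\bar p)$, up to errors that decay geometrically from both ends of the horizon. At both points,

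$$p+w=\frac23,\qquad pw=\frac19-\frac{h^2}{9(1+q)^2}.$$

Hence

$$W_h(p,w)=W_h(\tfrac13,\tfrac13)+\frac{h^2(h-2q/3)}{9(1+q)^2}.$$

Multiply by $h/2$ and note that $h/q=\eta\tau$. For the last claim, take $q=0$ and $K=2$ in Proposition 5.1. ∎

## C PROOFS FOR SECTION 6

Rescale so that $L=1$. Admissibility gives $\alpha_t^2\le h_t(2-h_t)$, and therefore

$$\alpha_t\le1,\qquad B_T\le2T,\qquad\alpha_t\le2\tau_t.\tag{11}$$

**Proof of Theorem 6.1 (no acceleration).** Fix $1\le T\le n\kappa^2/420$; the case $T=0$ is immediate. For $t\le T$, Lemma 4.2 gives

$$|P_t(i\lambda_j)|\le e^{32t/\kappa^2}\le1.1^n.$$

The linear trajectories of the slow subgames thus stay in the unit disc, so the projection does not alter them.

Put $f(u)=e^{ic_Tu/\kappa}P_T(iu/\kappa)$, so that $f(0)=1$. Since $\kappa\ge36$, Lemma 4.2 applies for $|u|\le6$ and gives $|f(u)|\le e^{288T/\kappa^2}\le2^n$.

Let $I$ be the polynomial of degree at most $n$ that interpolates $f$ at $u_j=1+j/n$, $0\le j\le n$. Hermite's remainder formula gives

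$$|f(0)-I(0)|=\bigg|\frac1{2\pi i}\oint_{|u|=6}\frac{f(u)}u\prod_{j=0}^n\frac{-u_j}{u-u_j}\,du\bigg|\le2^n\cdot2^{-(n+1)}=\frac12.$$

By Lagrange's formula,

$$\frac12\le|I(0)|\le\max_j|f(u_j)|\sum_{j=0}^n\frac{(2n)^n}{j!\,(n-j)!}\le(4e)^n\max_j|P_T(i\lambda_j)|.$$

Some slow subgame therefore has $|z_T|\ge\frac12(4.4e)^{-n}\ge\frac12\,12^{-n}$. It contributes at least $|z_T|/(2\kappa)$ to the gap. ∎

The proof of Theorem 6.2 uses two more lemmas. For $\tau_*>0$, the *truncation* of a full schedule replaces $\alpha_t$ by zero whenever $\tau_t<\tau_*$, and keeps $h_t$ and $\beta_t$. Its quantities carry a tilde. The truncation satisfies the hypothesis of Lemma 4.3.

**Lemma C.1 (Bound on the coefficient).** *Every truncation of an admissible full schedule has $\tilde E_T\le T/(3\sqrt3-2)$. If $\tau_t$ is nonincreasing, then $\tilde E_T\le8T/27$.*

*Proof. Nonincreasing weights.* The altered steps form a final segment. Before that segment, Proposition 4.4 and admissibility give

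$$\Gamma_t(\tfrac12)\le\max\Big\{\frac{(2-h_t)(8+h_t)}{27},\frac12\Big\}\le\frac{16}{27}.$$

On altered steps $\alpha=0$, and Equation (9) gives $\Gamma_t(\frac12)\le0$ because $q(1-w)\le1-qw$. Sum over $t$ and halve.

*General weights.* Put

$$k=1-\frac2{\sqrt{27}},\qquad c=\frac{1-k}k=\frac4{27k(1-k)}=\frac2{3\sqrt3-2}.$$

It suffices to prove $\Gamma(k)\le c$ at each step. Write $f=1-w$ and $g=1-qw=f+hw$. Equation (9) is a quadratic in $d$ with leading coefficient $-k(g^2-q^2f^2)=-kh(g+qf)<0$. Maximizing over real $d$ gives

$$\Gamma(k)\le\alpha^2\bigg[\frac{(wg+kqf^2)^2}{k(g^2-q^2f^2)}+kf^2-w^2\bigg]=\frac{\alpha^2(f^2+\theta g^2)}{h(g+qf)},$$

where $\theta=cw^2-(1-k)f^2$ and the equality uses $g+qw=1$. Since $\alpha^2\le h(1+q)$, it remains to show

$$f^2+\theta g^2\le c\,\frac{g+qf}{1+q}=cf+\frac{chw}{2-h}.\tag{12}$$

First, $u(1-u)^2\le4/27$ on $[0,1]$, so

$$f^2(1+\theta)=\frac{f^2\big(1-(1-k)f\big)^2}k\le cf.$$

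Second, the nonnegative numbers $w(2-h)$ and $2f+hw$ sum to two, so their product is at most one. With $\theta\le cw^2$ this gives

$$\theta(g^2-f^2)=\theta hw(2f+hw)\le\frac{chw^2}{2-h}\le\frac{chw}{2-h}.$$

Adding the two inequalities proves Equation (12). ∎

**Lemma C.2 (Steps with small weight).** *For an admissible full schedule and $|\zeta|\le\tau_*/6$,*

$$\bigg|\frac{P_T(\zeta)}{\tilde P_T(\zeta)}\bigg|\le\exp\Big(36|\zeta|\sum_{t<T:\ \tau_t<\tau_*}\tau_t\Big).$$

*Proof.* At an altered step $s$, the original recursion equals the truncated one plus the vector $-\alpha_s\zeta P_s\cdot(1,\beta_s)$. With Equation (8) applied to the truncation, superposition gives

$$P_t=\tilde P_t-\zeta\sum_{s<t\text{ altered}}\alpha_sP_s\,Q_{s+1,t}\big(1+b_{s+1,t}(\beta_s-1)\big).$$

The last factor has modulus at most $3$. The truncated trajectory has $|\varrho|\le1/3$, so Equation (8) and the bound $|P^+/P|\ge1/2$ give

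$$|Q_{s+1,t}|\le3|\tilde P_t/\tilde P_{s+1}|\le6|\tilde P_t/\tilde P_s|.$$

Hence

$$|P_t/\tilde P_t|\le1+18|\zeta|\sum_{s<t\text{ altered}}\alpha_s|P_s/\tilde P_s|.$$

Induction bounds the left side by $\prod_{s<t\text{ altered}}(1+18|\zeta|\alpha_s)$. Now use $\alpha_s\le2\tau_s$ from Equation (11). ∎

**Proof of Theorem 6.2 (the best local constant).**

*Upper bounds.* Let $c_*=8/27$ in case (i) and $c_*=1/(3\sqrt3-2)$ in case (ii). Suppose $\Lambda>c_*$. Then there are $\delta,\lambda_0>0$ such that $r(\lambda)\ge(c_*+\delta)\lambda^2$ on $(0,\lambda_0]$.

Let $\omega$ be harmonic measure at $0$ for the domain $\{|u|<3\}\setminus[1,2]$. The slit has mass $\omega_0>0$. Let $\nu$ be the restriction of $\omega$ to the slit, normalized to mass one. Suppose $f$ is analytic on the closed disc, $f(0)=1$ and $\log|f|\le H$. Subharmonicity gives $0\le\int\log|f|\,d\omega$, and therefore

$$\int\log|f|\,d\nu\ge-H/\omega_0.\tag{13}$$

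Choose $M\ge24$ with $3072/M^2\le\delta/2$. For $1\le j\le J$ put $\lambda_j=2^{-j}\lambda_0$ and truncate at $\tau_*=M\lambda_j$. Lemmas 4.3 and C.1 give, for $u\in[1,2]$,

$$-\log|\tilde P_T(i\lambda_ju)|\le(c_*+\delta/2)\,T\lambda_j^2u^2.$$

The function $f(u)=P_T(i\lambda_ju)/\tilde P_T(i\lambda_ju)$ is analytic for $|u|\le3$, since the denominator has no zero there. Apply Equation (13) with the bound from Lemma C.2. Writing $U=\int u^2\,d\nu\ge1$, we obtain

$$\int\frac{-\log|P_T(i\lambda_ju)|}{T\lambda_j^2}\,d\nu\le\Big(c_*+\frac\delta2\Big)U+\frac{108}{\omega_0T}\sum_{t<T}\frac{\tau_t}{\lambda_j}\mathbf 1\Big[\frac{\tau_t}{\lambda_j}<M\Big].$$

Sum over $j$. For each $t$, the nonzero terms in the last sum form a geometric progression with total at most $2M$.

Equation (2) gives $|P_T(i\lambda)|\le(1+\lambda)^T$. For fixed $J$, the integrands are therefore bounded below uniformly in $T$. Fatou's lemma yields

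$$J(c_*+\delta)U\le J(c_*+\delta/2)U+216M/\omega_0.$$

This fails for large $J$. Hence $\Lambda\le c_*$.

*The example for (i).* Take constant parameters with $\alpha^2=h(2-h)$ and speed $\beta^\dagger$. The slope of a mode is at least minus the logarithm of its spectral radius. Theorem 4.5(ii) thus gives

$$\Lambda=\frac{\sigma^\dagger}{\tau^2}=\frac{(2-h)(8+h)}{54},$$

which tends to $8/27$ as $h\to0$.

*The example for (ii).* Repeat the four steps

$$(q,\alpha,\beta)=(0,1,0),\quad\Big(\tfrac1{\sqrt2},\tfrac1{\sqrt2},0\Big),\quad\Big(\sqrt{\tfrac23},\tfrac1{\sqrt3},0\Big),\quad(0,1,1).$$

Each has $q^2+\alpha^2=1$, so the schedule is admissible. Equation (2) gives

$$P_4(\zeta)=1-\zeta+\sqrt3\,\zeta^2-b\,\zeta^3+\frac{\zeta^4}{\sqrt6},\qquad b=\frac{1+\sqrt2}{\sqrt3}\in(1.39,1.40).$$

Each cycle ends with a reset, so

$$r(\lambda)=-\tfrac14\log|P_4(i\lambda)|=\frac{2\sqrt3-1}8\lambda^2+O(\lambda^4).$$

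It remains to check the other modes. For $u=\lambda^2\in(0,1]$,

$$|P_4(i\lambda)|^2=R(u)^2+u(1-bu)^2,\qquad R(u)=1-\sqrt3\,u+\frac{u^2}{\sqrt6}.$$

On this interval $R$ decreases, $R(u)\le1-u$, $R(1/2)>0$ and $-1/3<R(1)<0$. If $R(u)\ge0$, then $u<1$ and $|P_4|^2\le(1-u)^2+u<1$. If $R(u)<0$, then $u>1/2$ and $|P_4|^2<1/9+0.4^2<1$.

Thus $r$ is bounded away from zero on compact subsets of $(0,1]$. The slow modes determine the efficiency, and $\Lambda=(2\sqrt3-1)/8$. ∎
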